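# Free Returns

Claude

*Autonomous unpublished manuscript*

### What passive data can prove against a model

**Abstract.** Nickel (2024) showed that passively collected data cannot validate a model in a world of rank $k$ when part of the sample graph lies outside its $k$-core, since the true risk may then be arbitrarily large. I ask the opposite question: how strongly can such data *refute* a model? The possible risks form a half-line, and finding its endpoint is a non-convex problem. I show that sparsity makes this problem almost convex. If the $(d+1)$-core is empty and $d\le k$, a spectral certificate gives the best possible lower bound on the risk, up to a change of $O(\sqrt{dk})$ in the assumed rank. This holds for every model and every data set, and the order $\sqrt{dk}$ is optimal. Earlier general bounds grow with the square root of the number of observations. For heavy-tailed sample graphs of finite mean degree and random low-rank errors, the share of the risk that can be certified is of the order of the number of observations per parameter.

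## 1 Introduction

A test set should confirm good models and expose bad ones. Nickel (2024) studies the first task when data is collected passively from a social system. The world is an unknown matrix of rank at most $k$, the data are its entries on the edges of a bipartite sample graph, and the risk of a model is its mean error over all entries. If some node lies outside the $k$-core, there are worlds that fit the data and make the risk as large as we like. Under heavy-tailed degrees, most nodes lie outside that core.

This argument says nothing about the second task. The errors on the observed entries do bound the risk from below, but only in proportion to the tiny fraction of entries that is observed. One might expect nothing better from a sample that determines no unobserved entry. I therefore ask:

> **Research Question 1.** When passive data cannot show that a model is good, *how much can it prove against the model?*

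The answer is the smallest risk of the model over all possible worlds, which I call its *risk floor*. Computing it is a rank-constrained completion problem. This problem has a known convex relaxation (Grussler et al., 2018). With $m$ observations, general results guarantee the value of the relaxation only if the rank may grow by about $\sqrt{2m}$ (Li and Xie, 2023). In a large system this is far more than $k$. The *main contributions* of this paper are as follows.

> **Theorems 1 and 2 (Informal).** If the $(d+1)$-core of the sample graph is empty, the relaxation computes the risk floor up to a change of order $\sqrt{dk}$ in the rank, however large the system is. No smaller order suffices.
>
> **Corollary 2 (Informal).** In any sample graph, up to constant factors in rank and risk, the evidence missed by the relaxation lies inside the $k$-core.
>
> **Theorem 3 (Informal).** In a sparse heavy-tailed $n\times n$ system, $m$ observations certify a share of order $m/(kn)$ of the risk of a model with random low-rank errors.

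Sections 2 and 3 define the risk floor and its certificates. Section 4 states the results, and Sections 5 and 6 discuss related work and implications. Complete proofs are in the appendix.

## 2 Possible worlds and possible risks

Let $\mathcal X=\mathcal X_1\times\mathcal X_2$ be a finite domain, and identify functions on $\mathcal X$ with real matrices. A *sample graph* is a set $\mathcal S\subseteq\mathcal X$, viewed as a bipartite graph, and the data are arbitrary values $y:\mathcal S\to\mathbb R$. The $k$-*core* of $\mathcal S$ is its largest subgraph of minimum degree at least $k$. The graph is $d$-*degenerate* if its $(d+1)$-core is empty. Equivalently, its nodes can be ordered so that each has at most $d$ earlier neighbors.

A hypothesis $h$ is any matrix. It may have any rank and may depend on the data. I use the squared loss and the uniform target distribution, so the risk of $h$ in world $f$ is $\|f-h\|^2/|\mathcal X|$, where $\|\cdot\|$ is the Frobenius norm.

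**Definition 1 (Risk floor).** The *possible worlds* and the *risk floor* of $h$ at rank $k$ are
$$\mathcal F_k=\{f:\operatorname{rank}f\le k,\ f=y\text{ on }\mathcal S\},\qquad \Lambda_k=\min_{f\in\mathcal F_k}\frac{\|f-h\|^2}{|\mathcal X|}.$$

The minimum exists because $\mathcal F_k$ is closed, and I set $\Lambda_k=\infty$ if $\mathcal F_k$ is empty. Where Nickel's condition for validity fails, the floor is all that can be deduced about the risk.

**Proposition 1 (Possible risks).** *Let $k\le\min(|\mathcal X_1|,|\mathcal X_2|)$ and $\mathcal F_k\ne\emptyset$. If some node lies outside the $k$-core, the risks of $h$ over $\mathcal F_k$ fill exactly the interval $[\Lambda_k,\infty)$.*

*Proof sketch.* Every possible world lies on a line of possible worlds. See Appendix B. ∎

**Example 1 (One rating per user).** Let $\mathcal S$ be the diagonal of an $n\times n$ domain, with $y=1$ and $h=0$. The observed errors contribute only $1/n$ to the risk. However, the classical inequality $(\operatorname{tr}f)^2\le k\|f\|^2$ gives $\Lambda_k\ge1/k$. If $k$ divides $n$, a matrix of $k$ equal all-ones blocks attains this value. The data thus certify a constant error in an arbitrarily large system.

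## 3 Certificates of failure

A general source of lower bounds is the following dual problem, due in this form to Grussler et al. (2018).

**Definition 2 (Spectral certificate).** For an integer $k\ge1$ and a matrix $W$ supported on $\mathcal S$, let
$$\theta_k(W)=\frac1{|\mathcal X|}\Big(\|h\|^2+2\langle W,y\rangle-\sum_{s\le k}\sigma_s(h+W)^2\Big),\qquad B_k=\sup_W\theta_k(W),$$
where $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

The function $\theta_k$ is concave, and checking a certificate takes one singular value decomposition. Call a finitely supported random matrix $g$ *admissible* if its rank is always at most $k$ and $\mathbb Eg=y$ on $\mathcal S$.

**Lemma 1 (Duality).** *It holds that $|\mathcal X|\,B_k=\inf\mathbb E\|g-h\|^2$, with the infimum over admissible $g$. In particular, $B_k\le\Lambda_k$.*

*Proof sketch.* This is Lagrangian duality together with the Eckart–Young theorem. See Appendix B. ∎

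The bound $B_k$ is therefore valid however the sample was selected. Its possible weakness is that an admissible $g$ fits the data only on average, whereas a possible world must fit them exactly.

## 4 Refutation under passive data collection

I close this gap in two steps. The first replaces a matrix by an unbiased low-rank approximation whose entrywise variances lie below a rank-one profile. For a matrix $X$ and $\tau>0$, put
$$p_s=\min\{1,\sigma_s(X)/\tau\},\qquad \kappa(\tau)=\sum_sp_s,\qquad \nu(\tau)=\tau^2\sum_sp_s(1-p_s).$$

**Lemma 2 (Flat rounding).** *There is a random matrix $G$ with $\mathbb EG=X$, $\operatorname{rank}G<\kappa(\tau)+2$ and $\mathbb E\|G-X\|^2\le\nu(\tau)$, together with nonnegative vectors $a,b$, such that*
$$\operatorname{Var}G_{ij}\le a_ib_j\ \text{ for all }i,j,\qquad \sum_{i,j}a_ib_j\le120\,\nu(\tau).$$

*Proof sketch.* Replace the small singular values by a random near-projection with diagonal $p$. Building it by plane rotations in a random order spreads its off-diagonal entries evenly. See Appendix C. ∎

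The second step repairs all observed entries at once.

**Lemma 3 (Stable interpolation).** *Let $\mathcal S$ be $d$-degenerate with $d\ge1$, and let $\ell\ge6d$ be an integer. Let $G$ be a random matrix with mean $X$ and $\operatorname{Var}G_{ij}\le a_ib_j$ for nonnegative $a,b$. There is a random matrix $C$ of rank at most $2\ell$ such that $G+C=X$ on $\mathcal S$ and, for every $(i,j)\notin\mathcal S$,*
$$\mathbb E[C_{ij}\mid G]=0,\qquad \mathbb EC_{ij}^2\le\frac{6d}{\ell}\,a_ib_j.$$

*Proof sketch.* Each node receives a random direction, which its later neighbors use to fit their observations. The direction is orthogonal to the corrections made by its earlier neighbors, so errors do not accumulate along paths. See Appendix D. ∎

**Theorem 1 (Optimal refutation).** *Let $\mathcal S$ be $d$-degenerate, and let $1\le d\le k$. For all data $y$ and every hypothesis $h$,*
$$\Lambda_{k+80\sqrt{dk}}\ \le\ B_k\ \le\ \Lambda_k.$$
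*Moreover, $\Lambda_{k+2\ell+1}\le(1+720d/\ell)\,B_k$ for every integer $\ell\ge6d$.*

*Proof sketch.* Round the mean of an admissible $g$ and repair the result. The repair costs rank $2\ell$ and multiplies the variance by $1+O(d/\ell)$. A further $O(dk/\ell)$ dimensions remove this factor, and $\ell\asymp\sqrt{dk}$ balances the two costs. See Appendix E. ∎

Hence no lower bound on the risk, however it is obtained, can exceed $B_k$ and remain valid for worlds of slightly higher rank. For models of low rank, the comparison also holds without changing $k$.

**Corollary 1 (Low-rank models).** *In Theorem 1, let $\operatorname{rank}h\le r$ and suppose that $k'=\lfloor k-80\sqrt{dk}\rfloor\ge r+d$. Then*
$$\frac{k'-r}{k+r}\,\Lambda_k\le B_k\le\Lambda_k.$$

Since $O(d)$ extra dimensions already give a constant factor in Theorem 1, one might hope that they remove the loss altogether. They do not.

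**Theorem 2 (Sharpness).** *For all integers $3\le d\le k$ there are a $d$-degenerate sample graph and data such that, for $h=0$,*
$$\Lambda_K>B_k\quad\text{whenever}\quad K<k+\sqrt{dk}/2600.$$

*Proof sketch.* Small subgraphs test the inner products between high-degree nodes indexed by a hypercube. In dimension $K$ these inner products must have errors of order $1/\sqrt K$. The subgraphs charge for such errors to first order. See Appendix F. ∎

Heavy-tailed sample graphs may have a small dense core. Call the product of the row set and the column set of the $k$-core the *core block*. Let $\Lambda_k^\circ$ be the minimum of $|\mathcal X|^{-1}\sum(f_{ij}-h_{ij})^2$, summed over this block, among matrices on the block that have rank at most $k$ and fit the data inside it.

**Corollary 2 (Arbitrary sample graphs).** *For every $\mathcal S$, $y$, $h$ and $k\ge1$,*
$$\max\{B_k,\Lambda_k^\circ\}\le\Lambda_k\qquad\text{and}\qquad\Lambda_{163k}\le B_k+\Lambda_k^\circ.$$

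Both corollaries are proved in Appendix E.

It remains to ask how large the floor is in a social system. Consider an $n\times n$ domain with $m=\bar dn$ observations. For $\beta\ge1$, call $\mathcal S$ $\beta$-*spread* if at least half of its edges join two nodes of degree at most $\beta\bar d$. Suppose that degrees follow power laws with tail indices above one, as in the finite-mean case of Nickel's Theorem 1. By the law of large numbers, nodes above a large constant degree then meet at most a quarter of the edges on each side. So $\mathcal S$ is $\beta$-spread for a constant $\beta$ with high probability, regardless of how its nodes are connected.

**Theorem 3 (Scaling of refutation).** *Fix a $\beta$-spread sample graph and a hypothesis of rank at most $r$, where $1\le\bar d\le r$. Let the data come from the world $h+UV^\top/\sqrt r$, where $U,V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. There are absolute constants $c_1,c_2>0$ such that:*

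1. *For $k\ge2r$, with probability at least $1-c_2\beta/n$, it holds that $\Lambda_k\ge B_k\ge c_1\beta^{-4}\,\bar d/k$.*
2. *For $326r\le k\le n$, it holds that $\mathbb E\Lambda_k\le c_2\,\bar d/k$.*

*Proof sketch.* Grothendieck's inequality forces every completion of the residuals to have large nuclear norm. The upper bound follows from Corollary 2. See Appendix G. ∎

The true risk here has mean one, so the certified share is of order $m/(kn)$. The Gaussian model only generates the data, and the certificate does not assume it.

## 5 Related work

The framework is due to Nickel (2024). I do not use the vector-space description of $\mathcal F_k$ in his Lemma 1, since this set is in general not convex. Asking for all values of a quantity that the data allow is the viewpoint of partial identification (Manski, 2003). Work on fixed observation patterns has mostly asked when entries can be recovered (Király et al., 2015; Chatterjee, 2020).

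The relaxation $B_k$ is based on the spectral $k$-support norm (McDonald et al., 2014). Grussler et al. (2018) give conditions for its exactness that can be checked after solving it. The closest a priori guarantee I know is that of Li and Xie (2023). It extends the bounds of Barvinok (1995) and Pataki (1998) and yields $\Lambda_{k+\sqrt{2m}}\le B_k$. Theorem 1 replaces $m$ by $O(dk)$. Other rank reductions for semidefinite programs depend on treewidth (Laurent and Varvitsiotis, 2012), which can be linear in the number of nodes even at degree three, or satisfy the constraints only approximately (So et al., 2008). An empty core is known to give low-rank completions of generic data (Bernstein et al., 2020), without control of their distance to a given matrix.

Several tools are borrowed. The minimum variance $\nu(\tau)$ of an unbiased low-rank approximation, and its construction from a projection and random signs, are due to Benzing et al. (2019). Lemma 2 adds the entrywise bound. Prescribing a diagonal by rotations goes back to Horn (1954), and Loonis and Mary (2019) use such sequential projections in survey sampling. Drawing random orthogonal vectors node by node follows Lovász et al. (1989). The use of Grothendieck's inequality follows Srebro and Shraibman (2005).

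## 6 Discussion

An empty core prevents the confirmation of a model, but it also makes the best refutation nearly computable by convex optimization. A passive benchmark can therefore report a lower bound on the population risk that needs no sampling propensities and no independence assumptions.

The two tasks also rely on different parts of the data. In Theorem 3, the $k$-core has at most $m/k$ nodes on each side. A benchmark filtered to this core can certify at most $(\bar d/k)^2$ in expectation, since the errors outside the core block could all be zero. The full sample certifies order $\bar d/k$. When $k\gg\bar d$, filtering to the core thus discards almost all of the evidence against the model.

# Appendix

## A Notation

I write $|x|$ for the Euclidean norm and $\|M\|_*=\sum_s\sigma_s(M)$ for the nuclear norm, so that $\|M\|_*^2\le\operatorname{rank}(M)\|M\|^2$. The proofs use four standard facts.

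- *Eckart–Young.* $\min_{\operatorname{rank}g\le k}\|M-g\|^2=\sum_{s>k}\sigma_s(M)^2$.
- *Factorization.* If $M_{ij}=x_i\cdot z_j$, then $2\|M\|_*\le\sum_i|x_i|^2+\sum_j|z_j|^2$. The singular value decomposition gives such vectors in dimension $\operatorname{rank}M$ with both sums equal to $\|M\|_*$.
- *Von Neumann.* $\langle M,M'\rangle\le\sum_s\sigma_s(M)\sigma_s(M')$.
- *Grothendieck.* If all $|x_i|,|z_j|\le1$, then $\sum M_{ij}\,x_i\cdot z_j\le2\max\sum M_{ij}\epsilon_i\epsilon'_j$, with the maximum over sign vectors $\epsilon,\epsilon'$.

## B Proofs of Proposition 1 (Possible risks) and Lemma 1 (Duality)

*Proof of Proposition 1.* Some node has degree below $k$, say row $i$. Let $f\in\mathcal F_k$ attain the floor, and take a $k$-dimensional space containing its rows. This space contains a vector $z\ne0$ that vanishes on the neighbors of $i$. All matrices $f+te_iz^\top$ lie in $\mathcal F_k$, and their risk is continuous and unbounded in $t$. ∎

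*Proof of Lemma 1.* Completing the square and applying Eckart–Young gives
$$|\mathcal X|\,\theta_k(W)=\min_{\operatorname{rank}g\le k}\ \|g-h\|^2-2\langle W,g-y\rangle.\tag{1}$$
Let $\psi(y)$ be the infimum in the lemma. Taking expectations for an admissible $g$ shows that $|\mathcal X|\theta_k(W)\le\psi(y)$.

The function $\psi$ is convex on $\mathbb R^{\mathcal S}$, by mixing distributions. It is finite because every matrix is an average of matrices of rank at most one. So it has a subgradient $2W$ at $y$. Every matrix $g$ of rank at most $k$ then satisfies
$$\|g-h\|^2\ge\psi(g|_{\mathcal S})\ge\psi(y)+2\langle W,g-y\rangle,$$
and (1) gives $|\mathcal X|\theta_k(W)\ge\psi(y)$. Finally, every possible world is admissible. ∎

## C Proof of Lemma 2 (Flat rounding)

I first construct the random near-projection.

**Proposition 2.** *Let finitely many numbers $q_s\in(0,1/2]$ have sum $\mu$. There is a random symmetric matrix $Q$ with diagonal $q$ such that $\mathbb EQ_{st}^2\le15q_sq_t/\mu$ for $s\ne t$. Its eigenvalues are $\lfloor\mu\rfloor$ ones, the number $\mu-\lfloor\mu\rfloor$, and zeros.*

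*Proof.* Process the indices in the order of independent uniform times in $[0,1]$. Keep a vector $w$, initially zero. At index $s$, put $x=|w|^2$ and define a vector $z_s$ and the new value $w'$ of $w$ as follows.

- If $x\ge q_s$, let $z_s=\sqrt{q_s/x}\,w$ and $w'=\sqrt{1-q_s/x}\,w$.
- If $x<q_s$, call the step a *crossing*. Take a new unit vector $e$ orthogonal to all earlier vectors, and choose $\varphi$ with $\sin^2\varphi=(q_s-x)/(1-x)$. Let $z_s=w\cos\varphi+e\sin\varphi$ and $w'=-w\sin\varphi+e\cos\varphi$.

In both cases $|z_s|^2=q_s$ and $|w'|^2<1$. Throughout, $\sum z_sz_s^\top+ww^\top$ is the projection onto the span of the vectors $e$ used so far. Taking traces, the number of crossings so far is the processed mass $\sum q_s$ rounded up. The Gram matrix $Q_{st}=z_s\cdot z_t$ therefore has the stated diagonal and eigenvalues.

Let $s$ precede $t$, and let $P$ project onto the span of the vectors $e$ used up to and including step $s$. Put $\rho(z)=|Pz|^2/|z|^2$, with $\rho(0)=0$. Every later step satisfies $\rho(z),\rho(w')\le\rho(w)$ for the vector $z$ that it produces. A later crossing of mass $q$ gives, with $x'=q-x$,
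$$\rho(w')=\frac{xx'}{(1-x)(1-x')}\,\rho(w)\le\frac{\rho(w)}9,$$
because $xx'\le1/16$ and $(1-x)(1-x')\ge\frac12+xx'$.

If $M$ is the mass strictly between $s$ and $t$, at least $M-1$ crossings lie between them. Since $Pz_s=z_s$, it follows that $Q_{st}^2\le9^{1-M}q_sq_t$.

Given the gap $u$ between the times of $s$ and $t$, every other index lies between them independently with probability $u$. The density of $u$ is at most $2$, and $1-9^{-q}\ge4q/3$ on $[0,1/2]$. For $\mu\ge10$ this gives
$$\mathbb E\,9^{1-M}\le18\int_0^\infty e^{-4u(\mu-1)/3}\,du=\frac{13.5}{\mu-1}\le\frac{15}\mu.$$
For $\mu<10$, the bound $Q_{st}^2\le q_sq_t$ suffices. ∎

*Proof of Lemma 2.* Write $X=\sum_s\sigma_su_sv_s^\top$ with all $\sigma_s>0$. Put $q_s=p_s$ on $I_1=\{s:p_s\le1/2\}$ and $q_s=1-p_s$ on $I_2=\{s:1/2<p_s<1\}$. For each nonempty $I_l$, let $\mu_l=\sum_{s\in I_l}q_s$ and take $Q^{(l)}$ from Proposition 2.

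Let $\Sigma_1,\Sigma_2$ be diagonal matrices of independent uniform signs $\epsilon_s$, and set
$$P^{(1)}=\Sigma_1Q^{(1)}\Sigma_1,\qquad P^{(2)}=I-\Sigma_2Q^{(2)}\Sigma_2,$$
$$G=\sum_{s:\,p_s=1}\sigma_su_sv_s^\top+\tau\sum_l\sum_{s,t\in I_l}P^{(l)}_{st}u_sv_t^\top.$$
Each $P^{(l)}$ has diagonal $p$, centered off-diagonal entries, eigenvalues in $[0,1]$, and rank $\lceil\sum_{s\in I_l}p_s\rceil$. Hence $\mathbb EG=X$ and $\operatorname{rank}G<\kappa(\tau)+2$. Also $\|P^{(l)}\|^2\le\operatorname{tr}P^{(l)}$, which gives $\|G-X\|^2\le\nu(\tau)$.

The products $\epsilon_s\epsilon_t$ over unordered pairs are orthonormal, so
$$\operatorname{Var}G_{ij}\le2\tau^2\sum_l\sum_{s\ne t\in I_l}\mathbb E(Q^{(l)}_{st})^2\,u_s(i)^2v_t(j)^2\le a_ib_j,$$
where
$$a_i=\tau\sum_l\sqrt{30/\mu_l}\sum_{s\in I_l}q_su_s(i)^2$$
and $b_j$ is defined in the same way from the $v_s$. Since $q_s\le2p_s(1-p_s)$,
$$\sum_{i,j}a_ib_j=30\tau^2(\sqrt{\mu_1}+\sqrt{\mu_2})^2\le60\tau^2(\mu_1+\mu_2)\le120\,\nu(\tau).\qquad∎$$

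## D Proof of Lemma 3 (Stable interpolation)

On $\mathcal S$, let $R_{ij}=(X_{ij}-G_{ij})/\sqrt{a_ib_j}$, with $0/0=0$. Then $\mathbb ER_{ij}^2\le1$. I write $R_{vx}$ for the value on an edge, whichever endpoint is the row.

**Construction.** Order the nodes so that each has at most $d$ earlier neighbors. Give each node $x$ a vector $c_x\in\mathbb R^\ell$, initially zero. Draw $G$, and then take the following step at each node $v$ in order. Subspaces are chosen by any fixed measurable rule.

1. Choose a subspace $H$ of dimension $\ell-d$ that is orthogonal to $c_w$ for all earlier neighbors $w$ of $v$.
2. For each later neighbor $x$ of $v$, choose $H_x\subseteq H$ of dimension $\ell-2d$. Require it to be orthogonal to the current $c_x$, and to $\xi_w$ for all neighbors $w$ of $x$ that precede $v$. These are at most $d$ conditions.
3. Draw $\xi_v$ uniformly from the unit sphere of $H$.
4. For each later neighbor $x$, let $\zeta$ be the projection of $\xi_v$ onto $H_x$, and add to $c_x$ the vector
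$$\Delta=(R_{vx}-c_x\cdot\xi_v)\,\zeta/|\zeta|^2.$$

At the end, put
$$C_{ij}=\sqrt{a_ib_j}\,(c_i\cdot\xi_j+\xi_i\cdot c_j).$$
This matrix has rank at most $2\ell$.

Consider an edge on which $v$ precedes $x$. The step at $v$ makes $c_x\cdot\xi_v=R_{vx}$, and later updates of $c_x$ are orthogonal to $\xi_v$. The vector $c_v$ is already final at this step, and $\xi_x$ is chosen orthogonal to it. Thus $G+C=X$ on $\mathcal S$.

**Size of the vectors.** Condition on everything before a draw $\xi_v$, including $G$, and consider an update of $c_x$. Write $\xi_v$ as the normalization of $g+g'$, where $g$ and $g'$ are independent standard Gaussian vectors in $H_x$ and in its orthogonal complement within $H$. Since $c_x\perp H_x$,
$$\Delta=\big(R_{vx}|g+g'|-c_x\cdot g'\big)\,g/|g|^2.$$
So the conditional law of $\Delta$ is rotation invariant in $H_x$. As $\mathbb E|g|^{-2}=1/(\ell-2d-2)\le1/(2d)$ and $\mathbb E|g'|^2=d$,
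$$\mathbb E\big[|\Delta|^2\mid\text{past}\big]\le\tfrac32R_{vx}^2+\frac{|c_x|^2}{2d}.$$
The update increases $|c_x|^2$ by exactly $|\Delta|^2$, and there are at most $d$ updates. Hence
$$\mathbb E|c_x|^2\le3d\Big(\big(1+\tfrac1{2d}\big)^d-1\Big)\le2d.$$

**Unobserved entries.** Let $w$ precede $x$, and suppose that they are not adjacent. Let $c_x^-$ be the value of $c_x$ before the step at $w$, which that step does not change. Then
$$c_x\cdot\xi_w+c_w\cdot\xi_x=c_x^-\cdot\xi_w+\sum\Delta\cdot\xi_w+c_w\cdot\xi_x,$$
where the sum runs over the updates of $c_x$ after the step at $w$.

The terms on the right are revealed at distinct steps, and each is centered given the past. They are therefore orthogonal, and their sum is centered given $G$. By rotation invariance, their second moments are at most $\mathbb E|c_x^-|^2$, $\mathbb E|\Delta|^2$ and $\mathbb E|c_w|^2$, each divided by $\ell-2d$. The total is at most
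$$\frac{\mathbb E|c_x|^2+\mathbb E|c_w|^2}{\ell-2d}\le\frac{4d}{\ell-2d}\le\frac{6d}\ell.\qquad∎$$

## E Proofs of Theorem 1 (Optimal refutation) and its corollaries

*Proof of Theorem 1.* Let $g$ be admissible, with mean $X$ and variance $v=\mathbb E\|g-X\|^2$. Then $\mathbb E\|g-h\|^2=\|X-h\|^2+v$. By Lemma 1, it suffices to prove both upper bounds with $|\mathcal X|B_k$ replaced by this quantity.

If $\operatorname{rank}X\le k$, then $X\in\mathcal F_k$ and we are done. Otherwise, choose $\tau$ with $\kappa(\tau)=k$. Let $X'$ be obtained from $X$ by raising every nonzero singular value below $\tau$ to $\tau$. Fewer than $k$ singular values exceed $\tau$, so Eckart–Young gives
$$v+\tau^2\sum_s(1-p_s)^2=\mathbb E\|g-X'\|^2\ge(\operatorname{rank}X-k)\tau^2=\tau^2\sum_s(1-p_s),$$
with sums over the nonzero singular values. Hence $\nu(\tau)\le v$.

For $\gamma\ge1$ we have $\kappa(\tau/\gamma)\le\gamma k$. Since $\nu(\tau)=\sum_s\sigma_s(\tau-\sigma_s)_+$, we also have $\nu(\tau/\gamma)\le v/\gamma$. Apply Lemma 2 at $\tau/\gamma$, followed by Lemma 3. The matrix $f=G+C$ fits the data and satisfies
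$$\operatorname{rank}f<\gamma k+2\ell+2,\qquad \mathbb E\|f-h\|^2\le\|X-h\|^2+\Big(1+\frac{720d}\ell\Big)\frac v\gamma.$$
The cross terms vanish because $f=X$ on $\mathcal S$, $\mathbb EG=X$, and $\mathbb E[C_{ij}\mid G]=0$ off $\mathcal S$. Some outcome is at least as good as the expectation.

Taking $\gamma=1$ proves the second claim. For the first, take $\ell=\lceil19\sqrt{dk}\rceil\ge6d$ and $\gamma=1+720d/\ell$. The rank is then below $k+76\sqrt{dk}+4\le k+80\sqrt{dk}$. ∎

*Proof of Corollary 1.* Put $S_j=\sum_{s\le j}\sigma_s(W)^2$, which is the maximum of $2\langle W,D\rangle-\|D\|^2$ over matrices $D$ of rank at most $j$. Put $\lambda=(k'-r)/(k+r)$, so that $\lambda S_{k+r}\le S_{k'-r}$. If $g$ has rank at most $k$, then $g-h$ has rank at most $k+r$. Conversely, $h+D$ has rank at most $k'$ whenever $D$ has rank at most $k'-r$. So (1) gives
$$|\mathcal X|\theta_k(\lambda W)\ge2\lambda\langle W,y-h\rangle-\lambda^2S_{k+r}\ge\lambda\big(2\langle W,y-h\rangle-S_{k'-r}\big)\ge\lambda|\mathcal X|\theta_{k'}(W).$$
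Thus $B_k\ge\lambda B_{k'}$, and $B_{k'}\ge\Lambda_k$ by Theorem 1. ∎

*Proof of Corollary 2.* The first inequality follows from Lemma 1 and from restricting a possible world to the core block.

The edges outside the block form a $k$-degenerate graph, and deleting edges cannot increase $B_k$. Theorem 1 with $d=k$ gives a matrix of rank at most $81k$ that fits these edges and has risk at most $B_k$. Overwrite its core block with a minimizer for $\Lambda_k^\circ$. The result fits all data, has rank at most $81k+81k+k$, and has risk at most $B_k+\Lambda_k^\circ$. ∎

## F Proof of Theorem 2 (Sharpness)

**The instance.** Let $q=\lfloor(d-1)/2\rfloor\ge d/4$ and $N=72^2k$. Draw $\omega=(\rho,a_1,b_1,\dots,a_q,b_q)$ as follows. First, $\rho$ is uniform in $\{-\frac12,0,\frac12\}$. Given $\rho$, the pairs $(a_i,b_i)$ of vectors in $\{\pm1\}^N$ are independent. Each consists of independent coordinate pairs of uniform signs with correlation $\rho$. Write $\mathbb E_\rho$ for the expectation given $\rho$.

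Every node $u$ has a label in $\{\pm1\}^N$ and a weight $w_u$.

- For each label $a$ there are a *hub* row and a hub column, each of weight $2^{1-N}$.
- For each outcome $\omega$ there are $q$ *copy* rows labeled $a_1,\dots,a_q$ and $q$ copy columns labeled $b_1,\dots,b_q$, each of weight $\mathbb P(\omega)/q$.

There are two kinds of edges.

1. Every node is joined to the hub with the same label on the opposite side.
2. For each $\omega$ and all $i,j$, copy row $i$ is joined to copy column $j$ and to hub column $b_j$, and hub row $a_i$ is joined to copy column $j$.

Copies have degree at most $2q+1\le d$, and deleting them leaves a matching. So the graph is $d$-degenerate.

Let $U$ and $V$ have rows $\sqrt{w_u}\,\mathrm{label}(u)$, for the row nodes and the column nodes respectively. Then $U^\top U=V^\top V=3I$. The data are the entries of $UV^\top/N$. Restricting $U$ and $V$ to a uniform $k$-subset $J$ of their columns gives the admissible matrix $U_JV_J^\top/k$. Hence $|\mathcal X|B_k\le9/k$.

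Suppose that $f\in\mathcal F_K$ satisfies $\|f\|^2\le9/k$, where $K$ is an integer with $k\le K\le2k$. It suffices to show that $K-k\ge\sqrt{dk}/2592$.

**Step 1: Inner products of hubs are nearly correct.** Factor $f_{uv}=\sqrt{w_uw_v}\,x_u\cdot z_v$ in $\mathbb R^K$ with
$$\sum_uw_u|x_u|^2=\sum_vw_v|z_v|^2=\|f\|_*\le3\sqrt{K/k}.$$
Write $x_a,z_a$ for the vectors of hubs and $x'_i,z'_j$ for those of the copies of $\omega$. Across an edge of the first kind, the inner product is one. So, with $a,i,j$ uniform,
$$\delta:=\mathbb E|x_a-z_a|^2+\mathbb E|x'_i-z_{a_i}|^2+\mathbb E|z'_j-x_{b_j}|^2=2\|f\|_*-6\le\frac{3(K-k)}k.\tag{2}$$
In particular, $\mathbb E|x'_i-x_{a_i}|^2$ and $\mathbb E|z'_j-z_{b_j}|^2$ are at most $2\delta$.

Define $q\times q$ matrices by $\Phi_{ij}=x_{a_i}\cdot z_{b_j}$ and $T_{ij}=a_i\cdot b_j/N$. The edges of the second kind give
$$(x'_i-x_{a_i})\cdot(z'_j-z_{b_j})=\Phi_{ij}-T_{ij}.$$
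The factorization bound yields $\mathbb E\|\Phi-T\|_*\le2q\delta$, and therefore
$$\mathbb E_\rho\|\Phi-T\|_*\le6q\delta\quad\text{for each }\rho.\tag{3}$$
I will show that $\delta\ge\sqrt{q/k}/432$, which by (2) completes the proof. We may assume $\delta\le1/50$.

**Step 2: Hub vectors have a large linear part.** Expand $a\mapsto x_a$ and $a\mapsto z_a$ in the Fourier basis of the cube. Taking traces in (3) gives
$$\Big|\sum_{S\subseteq[N]}\rho^{|S|}\,\hat x(S)\cdot\hat z(S)-\rho\Big|\le6\delta.$$
By Parseval, $\sum_S|\hat x(S)\cdot\hat z(S)|\le\frac12\mathbb E(|x_a|^2+|z_a|^2)\le1+\delta/2$. Let $A_{st}=\hat x(\{s\})\cdot\hat z(\{t\})$, a matrix of rank at most $K$. Subtracting the cases $\rho=\pm\frac12$ gives
$$\operatorname{tr}A\ge1-12\delta-\tfrac14(1+\delta/2)\ge\tfrac12.$$

**Step 3: Low rank forces errors.** Let $\Pi$ be the orthogonal projection onto the column space of $A$. Let $\mathbf A,\mathbf B$ be the matrices with rows $a_i$ and $b_j$, and put $\Gamma=\mathbf A\Pi\mathbf B^\top$. Then
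$$\mathbb E_0\langle\Phi,\Gamma\rangle=q^2\operatorname{tr}(\Pi A)\ge q^2/2.$$

For a fixed symmetric matrix $M$, expanding the entries gives
$$\mathbb E_0\|\mathbf BM\mathbf B^\top\|^2\le q(\operatorname{tr}M)^2+2q^2\|M\|^2,$$
and the same holds for $\mathbf A$. The matrix $M=\Pi\mathbf A^\top\mathbf A\Pi$ has rank at most $q$, so $(\operatorname{tr}M)^2\le q\|M\|^2$. Moreover, $\mathbb E_0\|M\|^2=\mathbb E_0\|\mathbf A\Pi\mathbf A^\top\|^2\le3qK^2$. Since $\Gamma^\top\Gamma=\mathbf BM\mathbf B^\top$, we obtain
$$\mathbb E_0\sum_s\sigma_s(\Gamma)^4\le9q^3K^2.$$

The hub block of $f$ has squared norm $4\,\mathbb E_0\Phi_{11}^2\le9/k$. So $\mathbb E_0\|\Phi\|^2\le9q^2/(4k)$. Von Neumann's inequality and Hölder's inequality with exponents $2,4,4$ now give
$$\frac{q^2}2\le\big(\mathbb E_0\|\Phi\|_*\big)^{1/2}\Big(\frac{9q^2}{4k}\Big)^{1/4}\big(9q^3K^2\big)^{1/4}.$$
As $K\le2k$, this means $\mathbb E_0\|\Phi\|_*\ge q^{3/2}/(36\sqrt k)$. On the other hand,
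$$\mathbb E_0\|T\|_*\le\sqrt{q\,\mathbb E_0\|T\|^2}=\frac{q^{3/2}}{72\sqrt k}.$$
By (3), $\delta\ge\sqrt{q/k}/432$. ∎

## G Proof of Theorem 3 (Scaling of refutation)

Let $D=UV^\top/\sqrt r$. Its entries satisfy $\mathbb ED_{ij}^2=1$ and $\mathbb ED_{ij}^4=3+6/r\le9$.

**Lower bound.** Let $\mathcal S'$ consist of the edges whose endpoints both have degree at most $\beta\bar d$. Let $M$ be its biadjacency matrix, so that $\sigma_1(M)\le\beta\bar d$. I first establish two events.

For fixed signs, the sum $Z=\sum_{\mathcal S'}D_{ij}\epsilon_i\epsilon'_j$ satisfies, with $t=1/(2\beta\sqrt{\bar d})$,
$$\mathbb Ee^{tZ}=\prod_s\big(1-t^2\sigma_s(M)^2/r\big)^{-r/2}\le e^{t^2m}\le e^{n/4}.$$
Here I used $t^2\sigma_s(M)^2/r\le1/4$. A union bound over the $4^n$ choices of signs shows that, with probability at least $1-e^{-n}$,
$$\max_{\epsilon,\epsilon'}Z\le3n/t=6\beta n\sqrt{\bar d}.\tag{4}$$

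Call an edge of $\mathcal S'$ *large* if $D_{ij}^2\ge1/4$. By the Paley–Zygmund inequality, this has probability at least $1/16$. Entries on disjoint edges are independent. So the number of large edges has mean at least $m/32$ and variance at most $2\beta\bar dm$. By Chebyshev's inequality, it is at least $m/64$ with probability at least $1-8192\beta/n$.

Assume both events, and let $X$ be any matrix equal to $D$ on $\mathcal S$. Factor $X_{ij}=x_i\cdot z_j$ with $\sum|x_i|^2=\sum|z_j|^2=\|X\|_*$. Set to zero all vectors of squared length above $256\beta\|X\|_*/n$. This affects at most $n/(256\beta)$ nodes on each side, and so at most $m/128$ edges of $\mathcal S'$. For the modified vectors, Grothendieck's inequality and (4) give
$$\frac m{512}\le\sum_{\mathcal S'}D_{ij}\,x_i\cdot z_j\le2\cdot\frac{256\beta\|X\|_*}n\cdot6\beta n\sqrt{\bar d}.$$
Thus $\|X\|_*\ge c\,\beta^{-2}n\sqrt{\bar d}$ for an absolute constant $c>0$.

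For an admissible $g$, apply this to $X=\mathbb Eg-h$. Since
$$\|X\|_*^2\le\mathbb E\|g-h\|_*^2\le(k+r)\,\mathbb E\|g-h\|^2,$$
Lemma 1 proves the first claim.

**Upper bound.** Let $k'=\lfloor k/163\rfloor\ge2r$. Let $R=\sum_s\sigma_su_sv_s^\top$ equal $D$ on $\mathcal S$ and zero elsewhere. Draw the matrix $\|R\|_*u_sv_s^\top$ with probability $\sigma_s/\|R\|_*$, and add to $h$ the average of $k'-r$ independent draws. The result is admissible at rank $k'$, so
$$n^2B_{k'}\le\|R\|^2+\frac{\|R\|_*^2}{k'-r}\le\frac{4n}{k'}\|R\|^2.$$
As $\mathbb E\|R\|^2=m$, we get $\mathbb EB_{k'}\le4\bar d/k'$.

The $k'$-core has at most $m/k'$ rows, and the true world has rank at most $k'$. So $\mathbb E\Lambda_{k'}^\circ\le\bar d/k'$. Corollary 2 gives $\mathbb E\Lambda_k\le5\bar d/k'$. ∎

## H Limitations

The results concern binary relations, exact observations and the squared loss. As in Nickel's impossibility result, worlds are not assumed to be bounded. The certificate remains valid for bounded ratings, but I do not prove that it remains optimal there. The constants are not optimized, so the optimality statements describe orders of growth and are not informative at the ranks of small benchmarks. I have not run experiments. Finally, a model that is itself a possible world has floor zero, so refuting such a model requires data to which it was not fitted.
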